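# The Exact Worst-Case Rate of Rényi Regularised Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi regularised reinforcement learning replaces the KL-divergence behind soft actor-critic with a Rényi divergence of order $\alpha$. Its existing theory guarantees convergence at the rate of the discount factor $\gamma$, whatever the order. We determine how far this can be improved for policy iteration with Boltzmann updates on finite MDPs, with no restriction on the scale of the rewards. With an exact critic, the worst-case rate is $\alpha\gamma/\max\{1-\gamma+\alpha\gamma,\sqrt{1-\gamma}\}$ for $0<\alpha<1$ and $\gamma$ for $\alpha\ge1$. Our upper and lower bounds agree at every iteration. The rate has a phase transition at $\alpha_c=1/(1+\sqrt H)$, where $H=1/(1-\gamma)$. For $\alpha<1$ we also find the worst-case amplification of sup-norm critic error, exactly when $\alpha\ge\alpha_c$ and within a factor of two otherwise. All of the lower bounds use deterministic environments.

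## 1 Introduction

An actor-critic method alternates between evaluating a policy and improving it. Two quantities describe how well this loop works: the number of rounds it needs, and the factor by which it magnifies the critic's errors. For classical policy iteration, their worst cases grow like $H$ and $H^2$ respectively.

The paper *Rényi Regularised Reinforcement Learning* (Anonymous, n.d.; RRRL below) derives a family of such loops from Rényi variational inference, and uses it to build the $\alpha$-SAC algorithm. It proves that the Bellman operators are $\gamma$-contractions and that Boltzmann updates improve the policy. These guarantees are the same for every $\alpha$. Yet the order should matter. When $\alpha<1$, the critic gives extra weight to good actions that the actor rarely takes, so one evaluation can anticipate many improvements.

We measure this effect exactly. A fixed order $\alpha<1$ multiplies the worst-case number of rounds by about $\alpha$, and an order above one saves nothing. The behaviour changes abruptly at $\alpha=c/\sqrt H$. For $c\ge1$, halving the error takes about $c\sqrt H\log2$ rounds in the worst case. For $c<1$, it takes a number of rounds bounded independently of $H$.

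Sec. 2 fixes the setting and reviews earlier rates. Sec. 3 states the theorems, Sec. 4 explains the hard instances, and Sec. 5 evaluates the formulae. All proofs are in App. A.

### Contributions

- The exact worst-case error of $\alpha$-soft policy iteration with an exact critic, for every order, discount factor and number of iterations.
- For $\alpha<1$, the worst-case amplification of critic error, exact for $\alpha\ge\alpha_c$ and within a factor of two for $\alpha<\alpha_c$.
- For $\alpha<1$ and $\alpha^3H\ge300$, a proof that $\Theta(1/\alpha)$ actions are necessary and sufficient to force $\Theta(\alpha H)$ rounds. This example has bounded rewards and an explicit temperature.

## 2 Preliminaries and related work

### 2.1 The Rényi regularised setting

Consider a finite MDP with rewards $r$, dynamics $p$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state, and $A$ denotes their largest size. A terminal state has a single action, a self-loop with zero reward. Fix an order $\alpha>0$, an inverse temperature $\beta>0$, and a positive, possibly unnormalised, base policy $\pi_b$. All norms are sup-norms.

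We write the backups of RRRL in terms of three maps:

$$[PV](s,a)=r(s,a)+\frac{\gamma}{\beta(1-\alpha)}\log\mathbb E_{s'\sim p(\cdot|s,a)}\big[e^{\beta(1-\alpha)V(s')}\big],$$

$$[LQ](s)=\frac1\beta\log\sum_a\pi_b(a|s)e^{\beta Q(s,a)},$$

$$[L^\pi Q](s)=\frac1{\beta(1-\alpha)}\log\sum_a\pi(a|s)^\alpha\big(\pi_b(a|s)e^{\beta Q(s,a)}\big)^{1-\alpha}.$$

The case $\alpha=1$ is defined by continuity and is KL-regularised RL (Levine, 2018). The Boltzmann policy of $Q$ is $\pi_Q=\pi_be^{\beta(Q-LQ)}$. In terms of the Rényi divergence $D_\alpha$,

$$L^\pi Q=LQ-\beta^{-1}D_\alpha(\pi\|\pi_Q)\le LQ.\tag{1}$$

The value $V^\pi$ is the fixed point of $L^\pi P$, and $Q^\pi=PV^\pi$. The optimal value $V^\star$ is the fixed point of $T=LP$. In a deterministic MDP, $V^\star$ does not depend on $\alpha$.

### 2.2 $\alpha$-soft policy iteration

A *run with critic error $\epsilon$* starts from any policy $\pi_0$ and sets

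$$\pi_{k+1}=\pi_{\hat Q_k},\qquad\|\hat Q_k-Q^{\pi_k}\|\le\epsilon.$$

The run is *exact* if $\epsilon=0$. This is tabular $\alpha$-SAC at a fixed temperature, with the actor fully optimised in each round. We write

$$V_k=V^{\pi_k},\qquad Q_k=Q^{\pi_k},\qquad E_k=\|V^\star-V_k\|.$$

### 2.3 Known rates

Rényi divergences appear in the linearly solvable control problems of Dvijotham & Todorov (2011). Ito & Kashima (2024) derive a finite-horizon Rényi inference objective, identify it with risk-sensitive control, and give a soft actor-critic for it. For discounted problems, RRRL's theorems yield $E_k\le\gamma^kE_0$ for exact runs, by the standard argument (Puterman, 1994). We know of no sharper bound for this iteration when $\alpha\ne1$, nor of any lower bound.

For $\alpha=1$, the rate $\gamma$ appears in Cen et al. (2022). Johnson et al. (2023) show that $\gamma^k$ is tight for unregularised policy iteration and policy mirror descent, using a chain whose length grows with $k$. We reuse their idea for $\alpha\ge1$. Bertsekas & Tsitsiklis (1996) give the tight asymptotic loss $2\gamma H^2\epsilon$ for classical policy iteration with state-value error $\epsilon$.

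The closest formulae are those of Efroni et al. (2018). They study $\kappa$-policy iteration, a different algorithm that combines ordinary evaluation with multi-step improvement. They prove the rate $\xi=(1-\kappa)\gamma/(1-\kappa\gamma)$ and the loss bound $2\xi\epsilon/(1-\xi)^2$. For $\alpha_c\le\alpha<1$, our expressions coincide with theirs at $\kappa=1-\alpha$, once a state-value error $\epsilon$ is converted to an action-value error $\gamma\epsilon$. Their results are upper bounds, and contain no counterpart of the regime $\alpha<\alpha_c$.

## 3 The worst case of $\alpha$-soft policy iteration

For $0<\alpha<1$, define

$$\lambda=1-\gamma+\alpha\gamma,\qquad\xi=\frac{\alpha\gamma}{\lambda},\qquad\zeta=\alpha\gamma\sqrt H,\qquad\rho=\min\{\xi,\zeta\}.$$

Then $1/(1-\xi)=\lambda H=1+\alpha\gamma H$, and

$$\zeta<\xi\iff\lambda^2H<1\iff\alpha<\alpha_c:=\frac1{1+\sqrt H}.$$

**Theorem 1** (Exact worst-case error). *Fix $\alpha,\beta>0$, $\gamma\in(0,1)$ and $k\ge0$. Over all finite MDPs, base policies and exact runs with $E_0>0$,*

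$$\sup\frac{E_k}{E_0}=\begin{cases}\rho^k&\alpha<1,\ k\text{ even},\\ \xi\rho^{k-1}&\alpha<1,\ k\text{ odd},\\ \gamma^k&\alpha\ge1.\end{cases}$$

*The supremum is approached by deterministic MDPs with $\pi_b\equiv1$, $k+2$ states and $A\le k+2$.*

Apps. A.2 and A.4 contain the proof.

We next allow an inexact critic. Let $C(\alpha,\gamma)$ be the supremum of $\limsup_kE_k/\epsilon$ over all finite MDPs, base policies, $\beta>0$, $\epsilon>0$ and runs with critic error $\epsilon$.

**Theorem 2** (Amplification of critic error). *If $\alpha_c\le\alpha<1$, then*

$$C(\alpha,\gamma)=2\alpha H(1+\alpha\gamma H).$$

*If $0<\alpha<\alpha_c$, then*

$$\frac{2\alpha H}{1-\zeta^2}\le C(\alpha,\gamma)\le\frac{4\alpha H}{1-\zeta^2}.$$

*The lower bounds hold already for periodic runs on deterministic MDPs with $\pi_b\equiv1$.*

Apps. A.2 and A.5 contain the proof.

The examples behind these theorems use many actions and take a low-temperature limit. The last theorem shows how many actions slow convergence requires, and that no limit is needed.

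**Theorem 3** (The number of actions). *Let $0<\alpha<1$.*

*(a) Every exact run on a finite MDP satisfies $E_{k+1}\le(A/k)\,\zeta^2E_0$ for all $k\ge1$.*

*(b) Suppose $\alpha^3H\ge300$. There is a deterministic MDP with $\pi_b\equiv1$, rewards in $[-1,0]$, at most $\alpha H$ states and $A=\lceil6/\alpha\rceil+1$, together with an initial policy, for which the following holds. For every $\beta\ge20H\log\frac H{1-\alpha}$, the exact run has $E_k>E_0/2$ for all $k\le\alpha H/50$.*

App. A.6 contains the proof. By part (a), the error halves within $2A\alpha^2H+2$ rounds. Forcing $\Omega(\alpha H)$ rounds therefore takes $\Omega(1/\alpha)$ actions, which matches part (b).

## 4 From bounds to hard instances

Both sides of the analysis start from one identity. Substituting $\pi=\pi_{\hat Q}$ into the definition of $L^\pi$ gives

$$(1-\alpha)L^{\pi}Q+\alpha L\hat Q=L\big(\alpha\hat Q+(1-\alpha)Q\big).\tag{2}$$

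The rest of this section is an informal guide to the proofs. At low temperature and with $\alpha<1$, Eq. (2) says that the critic may use any action. If the actor rates that action $\Delta$ below its favourite, the critic pays a toll of $\alpha\Delta/(1-\alpha)$ per use.

Suppose $\alpha$ is small, and a state has a self-loop that would gain $E$ if followed forever. The critic discovers this loop unless the tolls, summed over the horizon, exceed $E$. To hide it, some other action must appear better by about $E/(\alpha H)$. A fresh decoy of this kind is needed in every round.

The decoy must itself have been hidden in the previous round. Its value can jump by at most $E$ between rounds, so tolls can conceal an advantage of only about $\alpha E$. Slow convergence can therefore sustain itself when $\alpha E\gtrsim E/(\alpha H)$, that is, when $\alpha^2H\gtrsim1$.

Our instances realise this mechanism. One state discovers its loop in each round, and the jump in its value activates the next decoy for all the others.

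## 5 Results

For $\alpha_c\le\alpha<1$, Theorem 1 says that the worst-case number of rounds needed to halve the error is

$$\left\lceil\frac{\log2}{\log\big(1+1/(\alpha\gamma H)\big)}\right\rceil=\alpha\gamma H\log2+O(1).$$

For $\alpha=c/\sqrt H$ with $c<1$, it gives $E_{2k}\le c^{2k}E_0$ instead. By Theorem 2, the amplification of critic error has order $\sqrt H$ for fixed $c<1$, order $H$ for fixed $c\ge1$, and order $H^2$ for fixed $\alpha<1$.

Table 1 evaluates the formulae at $\gamma=0.99$, the discount factor in RRRL's experiments. The orders tested there, $0.95$ and $1.05$, have almost the same worst-case rate as the KL-regularised method.

Table 1: Worst-case behaviour at $\gamma=0.99$, where $\alpha_c=1/11$.

| $\alpha$ | Rate | Rounds to halve the error | $C(\alpha,\gamma)$ |
|---|---|---|---|
| $0.05$ | $0.495$ | 2 | between 13.2 and 26.5 |
| $1/11$ | $0.9$ | 7 | 181.8 |
| $0.5$ | $0.9802$ | 35 | 5050 |
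| $0.95$ | $0.9895$ | 66 | 18059.5 |
| $1$ or $1.05$ | $0.99$ | 69 | not treated here |

## 6 Discussion

Our bounds count policy updates. As $\alpha\to0$, evaluating a fully supported policy becomes the same problem as computing the optimal value. Fewer rounds therefore need not mean less arithmetic.

The lower bounds are worst-case statements. They choose the initial policy and use low temperatures, and the instance in Theorem 1 depends on $k$. A fixed MDP or a high temperature may allow faster convergence.

We have not found the exact constant in Theorem 2 for $\alpha<\alpha_c$. We also leave open whether Theorem 3(a) is tight when $A$ is much smaller than $1/\alpha$.

### Conclusion

The worst-case rate $\gamma$ for exact $\alpha$-soft policy iteration can be improved precisely when $\alpha<1$, and the best possible replacement is $\alpha\gamma/\max\{1-\gamma+\alpha\gamma,\sqrt{1-\gamma}\}$. A fixed order saves only a constant factor in the number of rounds. A horizon-free rate requires an order below $1/\sqrt H$.

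## References

Anonymous. Rényi regularised reinforcement learning. Manuscript, n.d.

D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

K. Dvijotham and E. Todorov. A unifying framework for linearly solvable control. *UAI*, 2011. arXiv:1202.3715.

Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018. arXiv:1802.03654.

K. Ito and K. Kashima. Risk-sensitive control as inference with Rényi divergence. *NeurIPS*, 2024. arXiv:2411.01827.

E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023. arXiv:2302.11381.

S. Levine. Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909, 2018.

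M. Puterman. *Markov Decision Processes*. Wiley, 1994.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

## A Proofs of theoretical results

### A.1 A comparison principle

The maps $L$, $L^\pi$ and $P$ are monotone. The first two commute with adding a constant, and $P(V+c)=PV+\gamma c$. The map $L$ is convex, and so is $P$ when $\alpha<1$.

Let $G$ be $T$ or $L^\pi P$, with fixed point $U$. For any constant $c$,

$$GV\le V+c\ \Longrightarrow\ U\le V+Hc,\tag{3}$$

and likewise with both inequalities reversed. Indeed, the hypothesis gives $G(V+Hc)\le V+Hc$, and we can iterate $G$. In particular, Eq. (1) implies $V^\pi\le V^\star$.

### A.2 The upper bounds in Theorems 1 and 2

For an exact run and any $\alpha>0$, Eq. (1) gives $L^{\pi_{k+1}}PV_k=TV_k\ge V_k$. Iterating $L^{\pi_{k+1}}P$ yields

$$V_{k+1}\ge TV_k\ge V_k.\tag{4}$$

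Hence $E_{k+1}\le\gamma E_k$, which is the upper bound for $\alpha\ge1$.

**Lemma 1.** *Let $0<\alpha<1$ and $\nu=2\alpha H\epsilon$. Every run with critic error $\epsilon$ satisfies*

$$E_{k+1}\le\xi E_k+\nu\quad(k\ge0),\qquad E_{k+1}\le\zeta^2E_{k-1}+(\gamma+\lambda^2H)\nu\quad(k\ge1).$$

*Proof.* Adding a constant to $\hat Q_k$ does not change $\pi_{k+1}$. We may therefore assume $Q_k\le\hat Q_k\le Q_k+\delta$, where $\delta=2\epsilon$. Set

$$M_k=\alpha\hat Q_k+(1-\alpha)Q_{k+1},\qquad W_k=\alpha V_k+(1-\alpha)V_{k+1},\qquad g_k=L\hat Q_k-V_k.$$

Convexity of $P$ gives $PW_k\le M_k$. Combining this with Eq. (2) at $Q=Q_{k+1}$,

$$TW_k\le LM_k=W_k+\alpha g_k=V_{k+1}+\alpha(L\hat Q_k-V_{k+1}).\tag{5}$$

We first bound how much one update can lose. The function $L(\alpha\hat Q_k+(1-\alpha)Q_k)$ is at least $LQ_k$, and also at least $L\hat Q_k-(1-\alpha)\delta$. Average these bounds with weights $1-\alpha$ and $\alpha$, and apply Eq. (2). The result is

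$$L^{\pi_{k+1}}Q_k\ge LQ_k-\alpha\delta\ge V_k-\alpha\delta.$$

By Eq. (3), $V_{k+1}\ge V_k-\alpha H\delta$. Hence $Q_{k+1}\ge\hat Q_k-(1+\alpha\gamma H)\delta=\hat Q_k-\lambda H\delta$. Applying $L^{\pi_{k+1}}$ gives $V_{k+1}\ge L\hat Q_k-\lambda H\delta$. Eq. (5) now yields

$$V_{k+1}\ge LM_k-\lambda\nu,\qquad\text{and so}\qquad E_{k+1}\le\gamma\|V^\star-W_k\|+\lambda\nu.\tag{6}$$

Since $\|V^\star-W_k\|\le\alpha E_k+(1-\alpha)E_{k+1}$, we obtain $\lambda E_{k+1}\le\alpha\gamma E_k+\lambda\nu$. This is the first claim.

For $k\ge1$ we have $Q_k-M_{k-1}\le\alpha(Q_k-Q_{k-1})$. So Eq. (6), at index $k-1$, gives

$$g_k(s)\le\delta+\lambda\nu+[LQ_k-LM_{k-1}](s)\le\delta+\lambda\nu+\alpha\max_a[Q_k-Q_{k-1}](s,a).\tag{7}$$

The maximum is at most $\gamma E_{k-1}$, because $V_k\le V^\star\le V_{k-1}+E_{k-1}$. Eqs. (5) and (3) give $\|V^\star-W_k\|\le\alpha H\max_sg_k(s)$. Substituting into Eq. (6),

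$$E_{k+1}\le\alpha\gamma H(\delta+\lambda\nu+\alpha\gamma E_{k-1})+\lambda\nu=\zeta^2E_{k-1}+(\gamma+\lambda^2H)\nu.\qquad\square$$

With $\epsilon=0$, the lemma gives $E_1\le\xi E_0$ and $E_{k+2}\le\rho^2E_k$. This proves the upper bound in Theorem 1.

For Theorem 2, the first inequality gives $\limsup_k E_k\le\nu/(1-\xi)=2\alpha H(1+\alpha\gamma H)\epsilon$. If $\alpha<\alpha_c$, then $\zeta<1$ and $\gamma+\lambda^2H<2$, so the second gives $\limsup_k E_k\le2\nu/(1-\zeta^2)$.

### A.3 Evaluation at low temperature

All our examples are deterministic, with $\pi_b\equiv1$ and costs $c=-r\ge0$. In this setting a deterministic policy has value equal to minus its discounted cost. By Eq. (3), $V^\star\le H\beta^{-1}\log A$. Also $V^\star(s)\ge0$ whenever an infinite path of zero cost starts at $s$.

**Lemma 2.** *Let $0<\alpha<1$. Given a function $e$ on states, put $q(s,a)=c(s,a)+\gamma e(s')$, where $s'$ is the successor of $(s,a)$. Suppose that $\hat q$ satisfies, at every state,*

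$$(1-\alpha)e(s)+\alpha\min_a\hat q(s,a)=\min_a\big[\alpha\hat q+(1-\alpha)q\big](s,a).\tag{8}$$

*Let $\pi=\pi_{\hat Q}$ for some $\hat Q$.*

*(i) We have $\|V^\pi+e\|\le\frac H{1-\alpha}\big(2\|\hat Q+\hat q\|+\beta^{-1}\log A\big)$.*

*(ii) Suppose that at each state one action attains both minima in Eq. (8), beating every other action by at least $\eta$ in each. If $\|\hat Q+\hat q\|\le\eta/4$, then $\|V^\pi+e\|\le\frac{HA}{(1-\alpha)\beta}e^{-\beta\eta/2}$.*

*Proof.* Since $P(-e)=-q$, Eq. (3) gives $\|V^\pi+e\|\le H\|L^\pi(-q)+e\|$. By Eq. (2),

$$(1-\alpha)L^\pi(-q)=L\big(\alpha\hat Q-(1-\alpha)q\big)-\alpha L\hat Q.$$

For (i), replace $\hat Q$ on the right by $-\hat q$, and then replace each $L$ by a maximum. These steps change the right side by at most $2\|\hat Q+\hat q\|$ and $\beta^{-1}\log A$ respectively. By Eq. (8), what remains is $-(1-\alpha)e$.

For (ii), let $a^*$ be the common minimiser at $s$, so that Eq. (8) reads $e(s)=q(s,a^*)$. In the argument of each $L$, the entry at $a^*$ leads by at least $\eta/2$. Each $L$ therefore exceeds that entry by between $0$ and $\beta^{-1}Ae^{-\beta\eta/2}$. The two entries combine to give exactly $-(1-\alpha)e(s)$. $\square$

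Below we specify sequences $e_j$, with associated $q_j$, and estimates $\hat q_j$. We call step $j$ *valid* if Eq. (8) holds with $(\hat q,e,q)=(\hat q_j,e_{j+1},q_{j+1})$, and we write $u_j=\alpha\hat q_j+(1-\alpha)q_{j+1}$. If one action $a^*$ minimises both $\hat q_j$ and $u_j$, validity at $s$ just means $e_{j+1}(s)=q_{j+1}(s,a^*)$. We will also use the identity

$$\gamma\big(\alpha+(1-\alpha)\xi\big)=\xi.\tag{9}$$

### A.4 The lower bound in Theorem 1

Multiplying $\beta$ by a constant has the same effect on $E_k/E_0$ as multiplying the rewards by it. We may therefore fix the rewards and let $\beta\to\infty$.

**The case $\alpha<1$.** Put $\theta=(\rho/\xi)^2=\min\{1,\lambda^2H\}$ and $b_m=\theta^{\lfloor m/2\rfloor}$. The states are a terminal state $x_{-1}$ and $x_0,\dots,x_k$. For $m\ge0$, the actions at $x_m$ are:

- *stay*, a self-loop of cost $0$;
- *quit*, which moves to $x_{-1}$ at cost $b_m$;
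- *decoy $i$*, for $0\le i<m$, which moves to $x_{i-1}$ at cost $b_m\xi^{i+1}$.

Set $\hat q_j=q_j$, where

$$e_j(x_m)=\begin{cases}b_m\xi^j&j\le m,\\0&j>m.\end{cases}$$

Every step is trivially valid at $x_{-1}$. We check validity at $x_m$ for $m\ge0$.

Suppose $j\ge m$. Stay has $q_j\le\gamma b_m\xi^m$ and $q_{j+1}=0$, while every other action costs at least $b_m\xi^m$. So stay attains both minima, and the step is valid.

Suppose $j<m$, and put $z=b_m\xi^{j+1}=e_{j+1}(x_m)$. Decoy $j$ has $q_j=q_{j+1}=z$. Since $e_j$ is non-increasing in $j$, every action has $q_j\ge u_j$. It therefore suffices to show that every action has $u_j\ge z$.

- Quit and the decoys $i\le j$ cost at least $z$.
- Stay has $u_j=z$, by Eq. (9).
- A decoy $i\ge j+2$ has $u_j\ge b_{i-1}\xi^{j+1}\ge z$, again by Eq. (9).
- Decoy $j+1$ exists only if $m\ge j+2$, and then $b_m\le\theta b_j\le\lambda^2Hb_j$. Since $\xi(1-\xi)=\alpha\gamma/(\lambda^2H)$, this decoy has
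$$u_j=\xi z+\alpha\gamma b_j\xi^j\ge\xi z+\xi(1-\xi)b_m\xi^j=z.$$

Start the exact run from the policy that always quits, so that $V_0=-e_0$. By induction, Lemma 2(i) gives $V_j\to-e_j$ as $\beta\to\infty$, for each $j\le k$. Every state has a self-loop of zero cost, so $V^\star\to0$. Hence $E_0\to1$ and $E_k\to b_k\xi^k$. This limit is $\rho^k$ for even $k$ and $\xi\rho^{k-1}$ for odd $k$.

**The case $\alpha\ge1$.** Take the same states and any $\sigma\in(0,\gamma)$. At $x_m$ with $m\ge0$, the action *forward* moves to $x_{m-1}$ at no cost, and *quit* terminates at cost $\sigma^m$. Start from the policy that always quits. Again $V^\star\to0$ and $E_0\to1$.

We claim that $V_j(x_m)\to-\sigma^m$ whenever $m\ge j$. This holds for $j=0$. Assume it for $j$, and let $m\ge j+1$. Then $Q_j(x_m,\text{forward})\to-\gamma\sigma^{m-1}<-\sigma^m$, so $\pi_{j+1}(\text{quit}|x_m)\to1$. The Rényi divergence is non-decreasing in its order (van Erven & Harremoës, 2014). Comparing Eq. (1) with its version at $\alpha=1$ therefore gives

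$$V_{j+1}(x_m)\le\mathbb E_{a\sim\pi_{j+1}}\big[Q_{j+1}(x_m,a)\big]+\beta^{-1}\log2.$$

The right side tends to $-\sigma^m$, because $Q_{j+1}$ stays bounded. Eq. (4) gives $V_{j+1}(x_m)\ge-\sigma^m$, which completes the induction. Thus $\liminf_{\beta\to\infty} E_k/E_0\ge\sigma^k$, and we let $\sigma\uparrow\gamma$. $\square$

### A.5 The lower bounds in Theorem 2

Fix $n\ge2$ and put

$$v_t=\alpha H(1-\xi^t),\qquad\delta=\max\{1-\xi,\ 1-\alpha-\alpha\gamma v_{n-1}\}.$$

The sequence $v_t$ is increasing and concave, with $v_0=0$ and $\gamma v_1=\xi$. Eq. (9) and concavity give, for $t\ge0$ and $i,i'\ge1$,

$$\gamma\big(\alpha v_t+(1-\alpha)v_{t+1}\big)=v_{t+1}-\alpha,\qquad v_i+v_{i'}\ge v_1+v_{i+i'-1}.\tag{10}$$

The states are $x_m$ for $m\in\mathbb Z/n\mathbb Z$. Each has the action *stay*, a self-loop of cost $0$. For $0\le i\le n-2$, it also has an action $i$, which moves to $x_{m+i}$ at cost

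$$c_i=v_{i+1}-1+\delta\ \ge\ v_{i+1}-\gamma v_1\ \ge\ 0.$$

At time $j\in\mathbb Z$, the *age* of $x_m$ is $t=(j-m)\bmod n$, and we set $e_j(x_m)=v_t$. The target of action $i$ then has age $(t-i)\bmod n$. If $t\le n-2$, we obtain $\hat q_j$ from $q_j$ by subtracting $\delta$ at action $t$. All other entries are unchanged.

**Validity at age $t\le n-2$.** It suffices to show that $\min u_j=v_{t+1}-\alpha$ and $\min\hat q_j=v_{t+1}-1$. For the first minimum, we go through the actions using Eq. (10).

- Stay has $u_j=v_{t+1}-\alpha$.
- An action $i<t$ has $u_j=c_i+v_{t-i+1}-\alpha\ge v_{i+1}+v_{t-i+1}-v_1-\alpha\ge v_{t+1}-\alpha$.
- Action $t$ has $\hat q_j=v_{t+1}-1$ and $q_{j+1}=c_t+\gamma v_1\ge v_{t+1}$, so $u_j\ge v_{t+1}-\alpha$.
- Action $t+1$, if it exists, has $u_j=c_{t+1}+\alpha\gamma v_{n-1}\ge v_{t+1}-\alpha$, by the choice of $\delta$.
- An action $i\ge t+2$ has $u_j=c_i+v_{n+t-i+1}-\alpha\ge v_{t+1}-\alpha$.

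For the second minimum, action $t$ attains $v_{t+1}-1$. Every other action has $\hat q_j=q_j$ and $q_{j+1}-q_j\le\gamma v_1\le1$. Hence it has $\hat q_j\ge u_j-(1-\alpha)\ge v_{t+1}-1$.

**Validity at age $n-1$.** Stay has $q_j=\gamma v_{n-1}$ and $q_{j+1}=0$. By Eq. (10), action $i$ has

$$q_j\ge\gamma(v_{i+1}-v_1+v_{n-1-i})\ge\gamma v_{n-1},\qquad q_{j+1}\ge0.$$

So stay attains both minima, and $e_{j+1}=v_0=0$ as required.

**The run.** Define periodic estimates and policies by $\hat Q_j=-\hat q_j-\delta/2$ and $\pi_{j+1}=\pi_{\hat Q_j}=\pi_{-\hat q_j}$. By Lemma 2(i), $V_j\to-e_j$ as $\beta\to\infty$, uniformly in $j$. For $j\ge0$ these policies therefore form a run with critic error $\delta/2+o(1)$. Since $V^\star\to0$, we also have $E_j\to v_{n-1}$ uniformly in $j$. Thus $C(\alpha,\gamma)\ge2v_{n-1}/\delta$. Letting $n\to\infty$,

$$C(\alpha,\gamma)\ge\frac{2\alpha H}{1-\min\{\xi,\ \alpha\lambda H\}}.$$

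If $\alpha\ge\alpha_c$, then $\alpha\lambda H\ge\alpha/\lambda\ge\xi$, and the right side equals $2\alpha H(1+\alpha\gamma H)$. If $\alpha<\alpha_c$, then $\xi\ge\zeta^2$ and $\alpha\lambda H\ge\alpha^2\gamma H\ge\zeta^2$, so it is at least $2\alpha H/(1-\zeta^2)$. $\square$

### A.6 Proof of Theorem 3

**Part (a).** We use the notation of Lemma 1 with $\epsilon=0$. By Eq. (4), the sequences $Q_j$ and $W_j$ are non-decreasing. Bounding the maximum in Eq. (7) by a sum over actions and telescoping gives

$$\sum_{j=1}^kg_j(s)\le\alpha\sum_a[Q_k-Q_0](s,a)\le\alpha\gamma AE_0.$$

Let $\bar W$ be the average of $W_1,\dots,W_k$. Since $T$ is convex, Eq. (5) gives $T\bar W\le\bar W+\alpha^2\gamma AE_0/k$. By Eq. (3),

$$V^\star-W_k\le V^\star-\bar W\le\alpha^2\gamma HAE_0/k.$$

The claim now follows from Eq. (6).

**Part (b).** The idea is to share the decoys among $N$ chains of clock states, one for each residue modulo $N$. Put

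$$N=\lceil6/\alpha\rceil,\qquad K=\lfloor\alpha H/50\rfloor,\qquad h=\log(1/\gamma),\qquad\ell_i=\gamma^{N(i+N)}.$$

Then $7\le N\le7/\alpha$ and $1/H\le h\le1/(H-1)\le\alpha^3/299$. The states and actions are as follows.

- The state $x_{-2}$ is terminal.
- For $-1\le m\le K$, the state $x_m$ has the zero-cost self-loop *stay*, and zero-cost moves to each of the clocks $y_m,\dots,y_{m-N+1}$.
- For $-N\le i\le0$, the clock $y_i$ has one action, which terminates at cost $\ell_i$.
- For $1\le i\le K$, the clock $y_i$ has two actions. *Pass* moves to $y_{i-N}$ at no cost, and *tick* moves to $x_{i-3}$ at cost $\ell_i$.

There are $2K+N+4\le\alpha H$ states, and $A=N+1\le H$.

For $j\ge0$, define a deterministic policy $\mu_j$. At $y_i$ with $i\ge1$, it ticks if and only if $j\ge i$. At $x_m$, it stays if $j\ge m+2$, and otherwise moves to the clock whose index is congruent to $j-1$ modulo $N$. Let $e_j$ be the discounted cost of $\mu_j$, and set $\hat q_j=q_j$.

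Let $i'$ be the largest integer that is at most $\min\{i,j\}$ and congruent to $i$ modulo $N$. Then $e_j(y_i)=\gamma^{(i-i')/N}\ell_{i'}$. So the move from $x_m$ to $y_i$ has $q_j=\gamma^{\phi(m,i')}$, where

$$\phi(m,i')=1+\lfloor(m-i')/N\rfloor+N(i'+N).$$

It follows that $e_j(x_m)=\gamma^{\phi(m,j-1)}$ for $j\le m+1$, and $e_j(x_m)=0$ afterwards. Each increment $\phi(m,i'+1)-\phi(m,i')$ is $N-1$ or $N$.

Every exponent of $\gamma$ used below is an integer between $0$ and

$$2+N(K+N)\le\tfrac7{50}H+\tfrac{51}{300}H\le H/3.$$

By Bernoulli's inequality, the corresponding powers lie in $[2/3,1]$. For two such exponents $f\le f'$, we therefore have

$$\tfrac12h(f'-f)\le\gamma^f-\gamma^{f'}\le h(f'-f).\tag{11}$$

We now verify the hypothesis of Lemma 2(ii) at every step, with minimiser $a^*=\mu_{j+1}(s)$ and $\eta=h/2$. For $a\ne a^*$, put

$$D=q_j(s,a)-q_j(s,a^*),\qquad D'=q_{j+1}(s,a)-q_{j+1}(s,a^*).$$

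We need $D\ge h/2$ and $\alpha D+(1-\alpha)D'\ge h/2$. There are five cases, in which we use Eq. (11) throughout.

1. *At $x_m$ with $j\le m$, where $a$ moves to a clock.* The action $a^*$ has $q_j=q_{j+1}=\gamma^{\phi(m,j)}$. The other moves have $q_j=\gamma^{\phi(m,j-t)}$ for $1\le t\le N-1$, so $D\ge t(N-1)h/2$. If $t<N-1$ or $j=m$, then $D'=D$. Otherwise $q_{j+1}=\gamma^{\phi(m,j+1)}$ and $D'\ge-Nh$. Since $\alpha(N-1)\ge5$, we then have $\alpha D+(1-\alpha)D'\ge\frac52(N-1)h-Nh\ge h$.

2. *At $x_m$ with $j\le m$, where $a$ is stay.* This action has $q_j=\gamma^{1+\phi(m,j-1)}$ and $q_{j+1}=\gamma^{1+\phi(m,j)}$. So $D\ge(N-2)h/2$ and $D'\ge-h$. Since $\alpha(N-2)\ge4$, we have $\alpha D+(1-\alpha)D'\ge h$.

3. *At $x_m$ with $j\ge m+1$.* Here $a^*$ is stay, with $q_j,q_{j+1}\le\gamma^{1+\phi(m,m)}$. Every move to a clock has $q_j=q_{j+1}\ge\gamma^{\phi(m,m)}$. So $D,D'\ge h/2$.

4. *At $y_i$ with $j\ge i-1$.* Here $a^*$ is tick, and $D=D'=\gamma\ell_{i-N}-\ell_i\ge(N^2-1)h/2$.

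5. *At $y_i$ with $j\le i-2$.* Here $a^*$ is pass, with $q_j\le1$. Tick has $q_j=\ell_i+\gamma e_j(x_{i-3})\ge4/3$, so $D\ge1/3$. If $j\le i-3$, then also $D'\ge1/3$. If $j=i-2$, then $D'=\ell_i-\gamma\ell_{i-N}\ge-N^2h\ge-\alpha/6$, and so $\alpha D+(1-\alpha)D'\ge\alpha/6\ge h$.

Since $e_{j+1}(s)=q_{j+1}(s,a^*)$ by definition, every step is also valid.

Start the exact run from $\mu_0$, so that $V_0=-e_0$. The assumption on $\beta$ gives $\beta\eta\ge10\log\frac H{1-\alpha}$. If $\|V_j+e_j\|\le\eta/4$, then Lemma 2(ii) yields

$$\|V_{j+1}+e_{j+1}\|\le\frac{HA}{(1-\alpha)\beta}e^{-\beta\eta/2}\le\frac1\beta\le\frac\eta4.$$

This bound therefore holds for all $j$. Since $V^\star(x_K)\ge0$, every $k\le K$ satisfies

$$E_k\ge e_k(x_K)-\eta/4\ge\tfrac23-\tfrac h8>0.66.$$

Finally, $E_0\le1+H\beta^{-1}\log A\le1.05$, and so $E_k>E_0/2$. $\square$
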